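# Task Generalization From Short Prompts: How Many Tasks Make Up for a Short Context?

Claude

*Autonomous unpublished manuscript*

## Abstract

Abedsoltan et al. (2025) showed that $\tilde O(D)$ training tasks suffice to generalize to all $D^T$ tasks built from $T$ steps with $D$ subtasks each. Their learner needs each training prompt to identify its own task. We determine what happens with shorter prompts. Suppose the subtasks are $c$-separated in total variation and each training prompt holds $n_x=\ln D/(\rho c^2)$ demonstrations. For $\rho$ from a large constant up to order $\min\{D,1/c\}$, we prove that $D^{\Omega(\rho/\ln^2\rho)}$ training tasks are necessary, even with the full chain of thought (CoT). We also prove that $D^{1+O(\rho)}$ tasks suffice, up to factors that do not depend on $\rho$. The upper bound rests on a dimension-free stability inequality for tensor powers of arbitrary separated distributions. We apply both bounds to a modular-sum problem that is learnable from nearly linearly many tasks in $D$ with CoT, but needs $D^{\tilde\Theta(T^2)}$ tasks without it.

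## 1 Introduction

A model that learns in context is trained on many prompts, each holding a few demonstrations of one task, and is then tested on a new task. Abedsoltan et al. (2025) explain how this can succeed through *AutoRegressive Compositional* (ARC) structure. A task produces $T$ tokens, each generated by one of $D$ subtasks. About $D\ln(DT)$ random tasks contain every subtask at every step. Once the subtasks are known, $O(\ln(DT)/c^2)$ demonstrations identify any of the $D^T$ tasks, where $c$ is the separation between subtasks.

This argument needs long training prompts. Their Theorem 3.3 sends the number $n_x$ of demonstrations per training task to infinity. Their finite version, Theorem B.2, needs $n_x\gtrsim \ln(TH)/r^2$, where $H$ is the number of candidate subtasks and $r\le c$ is the margin to the wrong candidates. They also observe experimentally that context length matters.

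A short prompt does not identify its own task, but a learner could still pool evidence across prompts. This leads to our question:

*How many training tasks are needed when the training prompts are too short to be decoded one at a time?*

The answer is governed by the ratio
$$
\rho=\frac{\ln D}{c^2\,n_x}.
$$
It compares the length of order $\ln D/c^2$, used to select one of $D$ known subtasks, with the length available in training. Our contributions are as follows.

- **A lower bound.** Every learner needs $D^{\Omega(\rho/\ln^2\rho)}$ tasks on some problem. So when $\rho\to\infty$, neither the $\tilde O(D)$ guarantee nor any polynomial guarantee survives. With fewer tasks, even approximate prediction needs test prompts of length linear in $T$ (Theorem 3.2).
- **A nearly matching upper bound.** On every problem, $O(D^{1+O(\rho)}r^{-4}\ln(TH))$ tasks suffice once $n_x\gtrsim \ln D/c$. This prompt length does not depend on $T$, $H$ or $r$ (Theorem 3.3).
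- **A stability inequality.** We bound how nearly the tensor powers of separated distributions can cancel, with no parametric assumption and no dependence on the alphabet (Theorem 3.4).
- **The value of CoT.** At a fixed context length, hiding the intermediate tokens can raise the exponent of $D$ from $1$ to $\tilde\Theta(T^2)$. Counting the tasks would suggest only the exponent $T$ (Corollary 3.5).

## 2 Related Works

### 2.1 Composition and Chain of Thought

Joshi et al. (2025), Hanneke et al. (2026) and Doron-Arad et al. (2026) study the sample complexity of learning one autoregressive generator, with or without its intermediate tokens. In the ARC model each prompt has its own hidden task, so the number of prompts and their length are separate resources. Kong et al. (2020) and Aliakbarpour et al. (2024) show that many small tasks can substitute for large ones, in mixed linear regression and in learning shared representations respectively. We quantify this exchange for arbitrary separated subtasks.

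### 2.2 Learning Mixtures From Small Groups

For $T=1$, training amounts to learning a mixture from grouped samples. Groups of size $2D-1$ always identify the mixture (Rabani et al., 2014; Vandermeulen and Scott, 2019). Smaller groups suffice under linear independence assumptions (Vandermeulen and Saitenmacher, 2022). The moment methods of Rabani et al. (2014) and Gordon et al. (2023) use groups of size linear in $D$ and exponentially many samples in $D$. Classifying each group separately applies when $\rho$ is a small constant.

The closest results concern special families. For mixtures of coins, Vinayak et al. (2019) obtain the resolution $1/\sqrt{m\ln n}$ from $n$ groups of size $m$, in a range of parameters. This is a one-dimensional form of our trade-off. For spherical Gaussians, Regev and Vijayaraghavan (2017) place the boundary of polynomial sample complexity at separation of order $\sqrt{\ln D}$, which corresponds to constant $\rho$. Narcowich and Ward (1991) and, without dependence on the dimension, Gassiat and Naulet (2026) bound the conditioning of Gaussian kernel matrices. Theorem 3.4 needs no Euclidean structure.

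We borrow two ideas. The lower bound hides a coset of a code by making its dual distance large, as in lattice smoothing (Micciancio and Regev, 2007). The upper bound squares test functions to obtain nonnegative statistics, as in Vandermeulen and Scott (2019).

## 3 Theoretical Framework for Short Prompts

### 3.1 Preliminaries and Notations

All sample spaces are finite, and $D\ge2$. We write $\mathrm{TV}$ for total variation distance and
$$
\mathsf h^2(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}
$$
for squared Hellinger distance. Recall that $\mathsf h$ is a metric, that $\mathrm{TV}^2\le2\mathsf h^2$, and that $1-\mathsf h^2$ is multiplicative over products. Markov's inequality, applied to the square root of the likelihood ratio, gives
$$
\Pr_{\omega\sim P^{\otimes n}}\big[Q^{\otimes n}(\omega)\ge P^{\otimes n}(\omega)\big]\le e^{-n\mathsf h^2(P,Q)}\le e^{-n\,\mathrm{TV}(P,Q)^2/2}. \tag{1}
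$$

### 3.2 AutoRegressive Compositional Structure

A *problem* consists of an input distribution and classes $\Xi_1,\dots,\Xi_T$ of size at most $H$, all known to the learner. Each $\zeta\in\Xi_t$ is a conditional distribution $P_\zeta(y_t\mid x,y_{<t})$.

At step $t$ there is an unknown *library* $\Theta_t\subseteq\Xi_t$ of $D$ subtasks. A task $\theta\in\Theta_1\times\dots\times\Theta_T$ draws an input $x$ and then generates $y_t\sim P_{\theta_t}(\cdot\mid x,y_{<t})$ in order. We write $P_{\theta_{1:t}}$ for the law of $(x,y_{1:t})$. We use the conditions of Assumption B.1 of Abedsoltan et al. (2025), with $0<r\le c\le1$.

**Assumption 3.1 (Separation and margin).** For every $t$, every prefix $\theta_{<t}$ from the libraries, every $\theta_t\in\Theta_t$ and every $\zeta\in\Xi_t\setminus\{\theta_t\}$,
$$
\mathrm{TV}(P_{\theta_{<t},\theta_t},P_{\theta_{<t},\zeta})\ge
\begin{cases}c&\text{if }\zeta\in\Theta_t,\\ r&\text{otherwise.}\end{cases}
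$$

### 3.3 Task Generalization

**Training Phase.** We draw $n_\theta$ tasks independently and uniformly. Each yields a prompt of $n_x$ i.i.d. demonstrations $(x,y_{1:T})$. As in the original model, the learner sees only the prompts. It is not told which prompts share a subtask or a task.

**Inference Phase.** The learner receives $\ell$ demonstrations of a test task $\tilde\theta$ and outputs a distribution $\hat P$. It *generalizes* if $\Pr[\hat P\ne P_{\tilde\theta}]\le0.02$ for all libraries satisfying Assumption 3.1 and all test tasks.

### 3.4 Main Result: The Task Exponent

Recall that $\rho=\ln D/(c^2n_x)$. Below, $C$ and $\varepsilon_0$ are positive universal constants.

**Theorem 3.2 (Lower bound).** Let $T\ge1$, $\ell\ge c^{-2}$ and $C\le\rho\le\min\{D,1/c\}$. There is a problem with $H\le2D$ and $r=1/(20\sqrt{\max\{\ell,T\}})$ such that, if
$$
n_\theta\le D^{\varepsilon_0\rho/\ln^2\rho},
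$$
then for every learner:

1. $\Pr[\hat P\neq P_{\tilde\theta}]\ge1/4$ for some libraries satisfying Assumption 3.1 and some test task;
2. $\mathbb E\,\mathsf h^2(\hat P,P_{\tilde\theta})\ge\varepsilon_0\min\{1,T/\ell\}$ for some such libraries and test task.

By part 2, the obstruction also applies to approximate prediction. The error stays constant until $\ell$ is of order $T$, whereas known libraries need only $\ell=O(\ln(DT)/c^2)$.

**Theorem 3.3 (Upper bound).** Let $n_x\ge480\ln D/c$ and $\ell\ge2\ln(100DT)/c^2$. For every problem there is a learner that generalizes whenever
$$
n_\theta\ge C\,D^{1+C\rho}\,r^{-4}\ln(TH).
$$
If $\rho\le1/30$, then $D^{1+C\rho}$ can be replaced by $D$.

In their common range, the two theorems determine the exponent up to a factor $O(\ln^2\rho)$, provided $r^{-1}$ and $\ln(TH)$ are polynomial in $D$.

For example, take $c=1/\ln^2D$ and $n_x\approx\ln^4D$. These prompts are too short both for separate classification and for the moment methods of Section 2.2. The worst-case number of tasks is $\exp(\tilde\Theta(\ln^2D))$.

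Short prompts can also remove the whole benefit of composition. If $\rho$ is a large multiple of $T\ln^2T$ within the range of Theorem 3.2, the lower bound exceeds $D^T$.

The main step toward Theorem 3.3 is the following inequality.

**Theorem 3.4 (Stability of tensor powers).** Let $P_1,\dots,P_D$ have pairwise total variation distance at least $c$, and let $s\ge96\ln D/c$ be an integer. For every $\sigma\in\mathbb R^D$,
$$
\Big\|\sum_i\sigma_iP_i^{\otimes s}\Big\|_1\ \ge\ D^{-\max\{12,\ 2304\ln D/(c^2s)\}}\,\|\sigma\|_1 .
$$

The proof uses an operator $K$ that records how well functions of the hidden index can be predicted from a geometric number of samples. One extra sample changes $K$ little, and it changes a small power $K^\alpha$ much less. Separation then forces $K^\alpha$ to be nearly diagonal, which rules out strong cancellation. All proofs are in Appendix A.

### 3.5 Example: Noisy Modular Sums

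The following is a modular, noisy counterpart of parity with CoT. Fix a prime $D$, a matrix $W\in\mathbb Z_D^{k\times T}$, an amplitude $R$ and an offset $\delta$. The input $x$ is uniform on $[k]$, and a task is a vector $\theta\in\mathbb Z_D^T$. The intermediate tokens are running sums:
$$
y_0=0,\qquad y_t=y_{t-1}+\theta_tW_{x,t}\pmod D\quad(1\le t<T).
$$
The answer $y_T\in\{0,1,2,3\}$ is a noisy reading of the full sum:
$$
\Pr[y_T=y\mid x,y_{<T}]=\frac14\left[1+R\cos\left(2\pi\Big(\frac{y_{T-1}+\theta_TW_{x,T}}{D}+b\delta\Big)-\frac{\pi y}{2}\right)\right].
$$
The unknown bit $b\in\{0,1\}$ specifies the last library. Without CoT, the learner sees only $(x,y_T)$ and must identify its law under the test task.

**Corollary 3.5.** Let $T$ be sufficiently large and let $D\ge T^3$ be prime. Put $n_x=\lceil480T^2\ln D\rceil$ and $\ell=\lceil2T^2\ln(100D^T)\rceil$. There are $k,W,R,\delta$ such that:

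- with CoT, $O(DT^6\ln^3D)$ training tasks suffice to generalize;
- without CoT, $D^{\Omega(T^2/\ln^2T)}$ tasks are necessary and $D^{O(T^2)}$ suffice.

Without CoT, the learner can therefore fail even when every one of the $D^T$ tasks has appeared in training many times.

## 4 Conclusions

The nearly linear dependence on $D$ found by Abedsoltan et al. extends to training prompts of length of order $\ln D/c^2$. Below that length it fails, and the exponent of $D$ grows nearly in proportion to $\rho$.

A factor $\ln^2\rho$ remains between our two exponents, and we give no upper bound for $n_x<480\ln D/c$. The learner uses exhaustive search. We have not optimized the dependence on $r$ or the constants, which are too large to give predictions for small experiments.

## Appendix A. Proofs in Section 3

### A.1 Proof of Theorem 3.4

By scaling and continuity, assume that $\|\sigma\|_1=1$ and every $\sigma_i\neq0$. Set
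$$
\alpha=\min\Big\{\frac12,\frac{c^2s}{384\ln D}\Big\},\qquad
\kappa=\frac{c^2}{16\alpha^2},\qquad
w_j=\frac{\kappa}{(1+\kappa)^{j+1}}\quad(j\ge0).
$$
The hypothesis on $s$ gives $\alpha\ge c/4$, so $\kappa\le1$. The weights $w_j$ sum to one.

Let $N_j=\|\sum_i\sigma_iP_i^{\otimes j}\|_1$. Marginalizing gives $N_j\le N_{j+1}\le1$. We must show that $N_s\ge D^{-6/\alpha}$.

**Step 1: Two prediction operators.** Draw $I$ uniformly from $[D]$. Given $I$, draw $\omega_0,\omega_1,\dots$ independently from $P_I$. Put $v=\sqrt{|\sigma_I|}$. Let $\mathcal H\subseteq\mathcal H'$ be the finite-dimensional $L^2$ spaces of functions of $I$ and of $(I,\omega_0)$, respectively.

Define self-adjoint operators $K$ on $\mathcal H$ and $L$ on $\mathcal H'$ by
$$
\langle f,Kf\rangle=\sum_{j\ge0}w_j\big\|\mathbb E[vf\mid\omega_{1:j}]\big\|_2^2,\qquad
\langle f,Lf\rangle=\sum_{j\ge0}w_j\big\|\mathbb E[vf\mid\omega_{0:j}]\big\|_2^2 .
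$$
The $P_i$ are distinct, so the infinite sample determines $I$ almost surely. The conditional expectations therefore converge to $vf$, and both operators are positive definite.

For $f\in\mathcal H$, exchangeability and $w_j=(1+\kappa)w_{j+1}$ give
$$
\langle f,Lf\rangle\le(1+\kappa)\langle f,Kf\rangle. \tag{2}
$$
For $f\in\mathcal H'$, let $\bar f=\mathbb E[f\mid I]$. Conditional independence gives $\mathbb E[vf\mid\omega_{1:j}]=\mathbb E[v\bar f\mid\omega_{1:j}]$. Removing $\omega_0$ from the conditioning cannot increase the norm, so
$$
\langle f,Lf\rangle\ge\langle\bar f,K\bar f\rangle. \tag{3}
$$

**Step 2: Their small powers nearly agree.** Let $u$ be a unit eigenvector of $K$ with eigenvalue $\lambda$. By (3),
$$
\langle u,L^{-1}u\rangle
=\sup_{f\in\mathcal H'}\big(2\langle u,f\rangle-\langle f,Lf\rangle\big)
\le\sup_{\bar f\in\mathcal H}\big(2\langle u,\bar f\rangle-\langle\bar f,K\bar f\rangle\big)=\lambda^{-1}.
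$$
With $X=L/\lambda$, this and (2) give $\langle u,(X+X^{-1}-2)u\rangle\le\kappa$.

For $z>0$, convexity of $\sinh$ on $[0,\infty)$ and $\alpha\le1/2$ give
$$
|z^\alpha-1|\le|z^\alpha-z^{-\alpha}|\le2\alpha|z^{1/2}-z^{-1/2}|.
$$
Squaring and applying this to the spectrum of $X$, we get $\|L^\alpha u-\lambda^\alpha u\|_2^2\le4\alpha^2\kappa\lambda^{2\alpha}$.

Put $A=K^\alpha$, and define $\Delta:\mathcal H\to\mathcal H'$ by $\Delta f=L^\alpha f-Af$. Summing over an eigenbasis bounds its Frobenius norm:
$$
\|\Delta\|_F^2\le4\alpha^2\kappa\|A\|_F^2=\frac{c^2}{4}\|A\|_F^2. \tag{4}
$$

**Step 3: $A$ is nearly diagonal.** Use the orthonormal bases $e_i$ and $e_{i,\omega}$ of normalized indicators of the events $\{I=i\}$ and $\{I=i,\omega_0=\omega\}$. They satisfy $e_i=\sum_\omega\sqrt{P_i(\omega)}\,e_{i,\omega}$.

Every term defining $L$ conditions on $\omega_0$, so $L$ is block diagonal with one block for each $\omega$. Let $A^\omega$ be the corresponding symmetric block of $L^\alpha$. The entry of $\Delta$ in row $(i,\omega)$ and column $l$ is
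$$
\Delta^\omega_{il}=A^\omega_{il}\sqrt{P_l(\omega)}-\sqrt{P_i(\omega)}\,A_{il}.
$$
Entries indexed by events of probability zero are set to zero. Eliminating $A^\omega_{il}=A^\omega_{li}$ gives
$$
\big(P_i(\omega)-P_l(\omega)\big)A_{il}
=\sqrt{P_l(\omega)}\,\Delta^\omega_{li}-\sqrt{P_i(\omega)}\,\Delta^\omega_{il}.
$$
For $i\ne l$, sum absolute values over $\omega$. Separation and Cauchy–Schwarz give
$$
2c|A_{il}|\le\Big(\sum_\omega(\Delta^\omega_{li})^2\Big)^{1/2}+\Big(\sum_\omega(\Delta^\omega_{il})^2\Big)^{1/2}.
$$
Square, sum over $i\ne l$, and use (4):
$$
\sum_{i\ne l}A_{il}^2\le c^{-2}\|\Delta\|_F^2\le\tfrac14\|A\|_F^2. \tag{5}
$$

**Step 4: Two eigenvectors detect the signs.** Let $S$ be multiplication by $\operatorname{sign}(\sigma_I)$. The largest eigenvalue of $K$ is at least $\langle1,K1\rangle\ge(\mathbb Ev)^2\ge D^{-2}$. Hence $\|A\|_F^2\ge D^{-4\alpha}\ge D^{-2}$, and (5) gives
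$$
\operatorname{tr}(ASAS)=\sum_{i,l}\operatorname{sign}(\sigma_i\sigma_l)A_{il}^2\ge\tfrac12\|A\|_F^2\ge D^{-3}.
$$
In an orthonormal eigenbasis $(u_a)$ of $K$, this trace equals $\sum_{a,b}(\lambda_a\lambda_b)^\alpha\langle u_a,Su_b\rangle^2$. One of its $D^2$ terms is therefore at least $D^{-5}$. Since $|\langle u_a,Su_b\rangle|\le1$, that pair satisfies
$$
|\langle Ku_a,SKu_b\rangle|=\lambda_a\lambda_b|\langle u_a,Su_b\rangle|\ge D^{-5/\alpha}. \tag{6}
$$

**Step 5: Returning to tensor powers.** Put $g_j=\mathbb E[vu_a\mid\omega_{1:j}]$ and $g'_j=\mathbb E[vu_b\mid\omega_{1:j}]$. Both are bounded by $\sqrt D$, because $v\le1$ and unit vectors of $\mathcal H$ are bounded by $\sqrt D$.

We have $Ku_a=v\sum_jw_j\mathbb E[g_j\mid I]$, and likewise for $u_b$. Thus
$$
\langle Ku_a,SKu_b\rangle=\sum_{j,j'}w_jw_{j'}\,\frac1D\sum_i\sigma_i\,\mathbb E_{P_i^{\otimes(j+j')}}[g_j\otimes g'_{j'}].
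$$
The absolute value is at most $\sum_{j,j'}w_jw_{j'}N_{j+j'}$. Pairs with $j+j'>s$ have total weight at most
$$
2(1+\kappa)^{-s/2}\le2e^{-\kappa s/4}=2e^{-c^2s/(64\alpha^2)}\le2D^{-6/\alpha}.
$$
Together with (6) and $D^{1/\alpha}\ge4$, this gives
$$
N_s\ge D^{-5/\alpha}-2D^{-6/\alpha}\ge D^{-6/\alpha}.\qquad\blacksquare
$$

### A.2 Proof of Theorem 3.3

We say that distributions $P_1,\dots,P_D$ on $\Omega$ have *$(s,B)$-dual tests* if there are functions $g_i:\Omega^s\to\mathbb R$ such that, for all $i,l$,
$$
\mathbb E_{P_l^{\otimes s}}g_i=\mathbf 1[i=l],\qquad
\Big\|\sum_j|g_j|\Big\|_\infty\le B,\qquad
\sum_j\mathbb E_{P_j^{\otimes s}}|g_i|\le B.
$$
Necessarily $B\ge1$.

**Lemma A.1.** Let $n_x\ge480\ln D/c$ and $s=\lfloor n_x/4\rfloor$. Any $D$ distributions with pairwise total variation distance at least $c$ have $(s,B)$-dual tests, where $B=3$ if $\rho\le1/30$ and $B=D^{12000\rho}$ otherwise.

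*Proof.* Note that $s\ge n_x/5$.

Suppose $\rho>1/30$. By Theorem 3.4, the functional $\sum_l\sigma_lP_l^{\otimes s}\mapsto\sigma_i$ is well defined and has norm at most $D^{11520\rho}$ on a subspace of $\ell^1(\Omega^s)$. By Hahn–Banach it is represented by a function $g_i$ with that bound in sup norm. We may then take $B=D^{12000\rho}\ge D\cdot D^{11520\rho}$.

Suppose $\rho\le1/30$, so that $s\ge2\ln(4D)/c^2$. Let $\hat\imath$ be the maximum-likelihood index from $s$ samples, and put $M_{li}=\Pr_{P_l^{\otimes s}}[\hat\imath=i]$. By (1), the off-diagonal entries of $M$ are at most $1/(4D)$. The absolute row and column sums of $M-\mathrm{Id}$ are thus at most $1/2$, and those of $M^{-1}$ are at most $2$. The column sums of $M$ are at most $5/4$. So $g_i=(M^{-1})_{\hat\imath,i}$ satisfies all three conditions with $B=3$. ∎

**Lemma A.2.** Suppose $P_1,\dots,P_D$ have $(s,B)$-dual tests with $s\ge1$, and let $m\ge4s$. Let $Q_1,\dots,Q_D$ be arbitrary distributions. If $j$ of the $P_i$ are at total variation distance at least $r$ from every $Q_l$, then
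$$
\mathsf h^2\Big(\frac1D\sum_lP_l^{\otimes m},\ \frac1D\sum_lQ_l^{\otimes m}\Big)\ge\frac{r^4}{162B^8}\cdot\frac jD .
$$

*Proof.* Call the mixtures $\bar P$ and $\bar Q$, and write $\partial F=D(\mathbb E_{\bar Q}F-\mathbb E_{\bar P}F)$. Tensor products of functions act on disjoint consecutive blocks of samples.

Fix one of the $j$ indices $i$, and put $a_l=\mathbb E_{Q_l^{\otimes s}}g_i$. Then
$$
\partial(g_i^{\otimes2})=\sum_la_l^2-1,\qquad \partial(g_i^{\otimes4})=\sum_la_l^4-1 .
$$
If either has absolute value at least $1/2$, let $F_i$ be the corresponding function, signed so that $\partial F_i\ge1/2$.

Otherwise some $l^*$ has $a_{l^*}^2\ge\sum_la_l^4/\sum_la_l^2\ge1/3$. Choose an event $E$ with $|Q_{l^*}(E)-P_i(E)|\ge r$. Put $f=\mathbf 1_E-P_i(E)$ and $F_i=g_i\otimes g_i\otimes f\otimes f$. This function has mean zero under every $P_l^{\otimes m}$, so
$$
\partial F_i=\sum_la_l^2(\mathbb E_{Q_l}f)^2\ge r^2/3 .
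$$

In both cases $\partial F_i\ge r^2/3$ and $|F_i|\le B^3|g_i|$, where $g_i$ is evaluated on the first block. Let $F$ be the sum of these $j$ functions, and let $\beta=j/D$. The bounds on the dual tests give
$$
|F|\le B^4,\qquad \mathbb E_{\bar P}F^2\le B^8\beta,\qquad \mathbb E_{\bar Q}F-\mathbb E_{\bar P}F\ge r^2\beta/3 .
$$
Write $\psi=\sqrt{\bar Q}-\sqrt{\bar P}$, so that $\bar Q-\bar P=2\psi\sqrt{\bar P}+\psi^2$. By Cauchy–Schwarz,
$$
r^2\beta/3\le B^4\big(2\sqrt\beta\,\|\psi\|_2+\|\psi\|_2^2\big).
$$
Either $\|\psi\|_2\ge\sqrt\beta$, or the right side is at most $3B^4\sqrt\beta\|\psi\|_2$. In both cases $\|\psi\|_2\ge r^2\sqrt\beta/(9B^4)$. Finally, $\mathsf h^2(\bar P,\bar Q)=\|\psi\|_2^2/2$. ∎

**Step 1: Training Stage.** Fix a step $t$. From a prompt, extract the contexts $\mathbf z=(x^i,y^i_{<t})_{i\le n_x}$ and the tokens $\mathbf y=(y_t^i)_{i\le n_x}$. For each $D$-element set $\Theta'\subseteq\Xi_t$, define
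$$
q_{\Theta'}(\mathbf y\mid\mathbf z)=\frac1D\sum_{\zeta\in\Theta'}\prod_{i=1}^{n_x}P_\zeta(y_t^i\mid z^i).
$$
The learner selects a set $\hat\Theta_t$ maximizing the product of these likelihoods over the training prompts.

The subtask $\theta_t$ is uniform and independent of $\mathbf z$, so the true conditional law is $q_{\Theta_t}$. Let $\mu$ be the law of $\mathbf z$. It is the average, over prefixes $\theta_{<t}$, of the context laws given the prefix. The quantity $\mathsf h^2(\mu q_{\Theta_t},\mu q_{\Theta'})$ is linear in the common marginal $\mu$, so it equals
$$
\mathbb E_{\theta_{<t}}\ \mathsf h^2\Big(\frac1D\sum_{\zeta\in\Theta_t}P_{\theta_{<t},\zeta}^{\otimes n_x},\ \frac1D\sum_{\zeta\in\Theta'}P_{\theta_{<t},\zeta}^{\otimes n_x}\Big).
$$
In particular, the learner never has to identify the prefix.

Suppose $|\Theta_t\setminus\Theta'|=j\ge1$. By Assumption 3.1, Lemmas A.1 and A.2 apply under every prefix. The last display is therefore at least $jr^4/(162B^8D)$.

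There are at most $H^{2j}$ such sets $\Theta'$. If
$$
n_\theta\ge162B^8Dr^{-4}\ln(200TH^2),
$$
then (1) gives
$$
\Pr[\hat\Theta_t\ne\Theta_t]\le\sum_{j\ge1}(200T)^{-j}\le\frac1{100T}.
$$
By Lemma A.1, this requirement on $n_\theta$ has the form stated in the theorem.

**Step 2: Inference Stage.** At each step, choose the member of $\hat\Theta_t$ with the largest conditional likelihood on the test prompt. If the libraries are correct, (1) bounds the probability of any error by $DTe^{-\ell c^2/2}\le0.01$. Adding the training error gives $0.02$. ∎

### A.3 Proof of Theorem 3.2

Let $\mathbb T=\mathbb R/\mathbb Z$. For $\phi\in\mathbb T^k$, put $|\phi|=\frac1k\sum_x\operatorname{dist}(\phi_x,\mathbb Z)$. For a finite subgroup $G\le\mathbb T^k$, let
$$
G^\perp=\{u\in\mathbb Z^k:\langle u,\gamma\rangle=0\text{ in }\mathbb T\text{ for all }\gamma\in G\}.
$$
For real $q\ge600$, call $G$ *$q$-good* if
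$$
|\gamma|\ge\frac1{9q}\quad\text{for all }\gamma\in G\setminus\{0\},\qquad
\|u\|_1>\frac{kq}{40}\quad\text{for all }u\in G^\perp\setminus\{0\}.
$$
The first lemma is a Gilbert–Varshamov argument.

**Lemma A.3.** Let $k\ge2$, $d\ge1$ and $q\ge600$. Let $p$ be a prime with $p\ge9q$, $p>kq/40$ and $q^k/4\le p^d\le q^k/2$. There is $W\in\mathbb Z_p^{k\times d}$ such that $a\mapsto Wa/p$ is injective and has $q$-good image.

*Proof.* For $b>0$,
$$
\#\{u\in\mathbb Z^k:\|u\|_1\le bk\}\le e^k\Big(\sum_{z\in\mathbb Z}e^{-|z|/b}\Big)^k\le\big(e(1+2b)\big)^k .
$$
Choose $W$ uniformly. For $a\ne0$, the vector $Wa$ is uniform, so
$$
\Pr\Big[|Wa/p|<\frac1{9q}\Big]\le\Big(\frac ep+\frac{2e}{9q}\Big)^k\le\Big(\frac e{3q}\Big)^k<q^{-k}.
$$
The union over all $a\ne0$ has probability less than $1/2$.

There are at most $(e(1+q/20))^k\le(q/3)^k$ vectors $u$ with $0<\|u\|_1\le kq/40$. Each is nonzero modulo $p$, so it annihilates the image with probability $p^{-d}\le4q^{-k}$. This union has probability at most $4/9$. The two failure probabilities sum to less than one. ∎

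For $0<R\le1/2$, define a distribution on $[k]\times\{0,1,2,3\}$ by
$$
U_\phi(x,y)=\frac1{4k}\Big(1+R\cos\big(2\pi\phi_x-\tfrac{\pi y}2\big)\Big).
$$
Its $x$-marginal is uniform. The four cosines equal $\pm\cos2\pi\phi_x$ and $\pm\sin2\pi\phi_x$, so
$$
\mathrm{TV}(U_\phi,U_{\phi'})\ge\frac R{4k}\sum_x\big|e^{2\pi i\phi_x}-e^{2\pi i\phi'_x}\big|\ge R|\phi-\phi'|. \tag{7}
$$

**Lemma A.4.** Let $G$ be $q$-good, let $R=9qc\le1/2$, and suppose $mc^2\le k/(26000q)$. Then the mixtures $\frac1{|G|}\sum_{\gamma\in G}U_{\phi+\gamma}^{\otimes m}$, for $\phi\in\mathbb T^k$, are pairwise within total variation distance $e^{-kq/160}$.

*Proof.* Expand the vector-valued trigonometric polynomial
$$
U_\phi^{\otimes m}=\sum_{u\in\mathbb Z^k}\nu_u\,e^{2\pi i\langle u,\phi\rangle}.
$$
This identity also holds for complex $\phi$. Given $u$, choose $\tau\in\{\pm1\}^k$ with $\langle u,\tau\rangle=\|u\|_1$. Substituting $\phi-i\tau/(2\pi)$ and taking the $u$-th Fourier coefficient gives
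$$
e^{\|u\|_1}\|\nu_u\|_1\le\sup_{\phi\in\mathbb T^k}\|U_{\phi-i\tau/(2\pi)}\|_1^m .
$$
For each $x$, the four entries are $(1\pm R\cos z)/(4k)$ and $(1\pm R\sin z)/(4k)$, where $|\operatorname{Im}z|=1$. Since $|\cos z|^2+|\sin z|^2=\cosh2<4$, Cauchy–Schwarz gives
$$
\|U_{\phi-i\tau/(2\pi)}\|_1\le\sqrt{1+2R^2}\le e^{R^2}.
$$
Thus $\|\nu_u\|_1\le e^{mR^2-\|u\|_1}$.

Averaging over $G$ removes all terms outside $G^\perp$, and the term $u=0$ does not depend on $\phi$. The distance in question is therefore at most
$$
\sum_{u\in G^\perp\setminus\{0\}}e^{mR^2-\|u\|_1}
\le e^{mR^2-kq/80}\sum_{u\in\mathbb Z^k}e^{-\|u\|_1/2}
\le 5^k e^{mR^2-kq/80}.
$$
Both $mR^2$ and $k\ln5$ are at most $kq/320$, which proves the claim. ∎

**Step 1: Parameters.** Set
$$
q=\Big\lfloor\frac{\rho}{10^5\ln\rho}\Big\rfloor,\qquad k=\Big\lfloor\frac{\ln D}{\ln q}\Big\rfloor,\qquad R=9qc .
$$
For large $C$ we have $q\ge600$. The bound $\rho\le1/c$ gives $R\le1/2$. The bound $\rho\le D$ gives $k\ge1$, and hence $k\ge\ln D/(2\ln q)$. Consequently,
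$$
n_xc^2=\frac{\ln D}\rho\le\frac{2k\ln q}{\rho}\le\frac k{26000q}.
$$

There is a $q$-good group $G$ of size at most $D$. If $k=1$, take the multiples of $1/q$. Otherwise apply Lemma A.3 with $d=1$ and a prime in $(q^k/4,q^k/2]$, which exists by Bertrand's postulate.

**Step 2: The problem.** Let $x$ be uniform on $[k]$. Identify $\phi\in\mathbb T^k$ with the subtask that draws its token from $U_\phi(\cdot\mid x)$ and ignores earlier tokens.

Put $\delta=r/R$. For $b\in\{0,1\}$, let $\Theta^b$ consist of the coset $G+b\delta\mathbf 1$ and $D-|G|$ padding subtasks. Each padding subtask always emits its own new token, and the padding is the same for both values of $b$. Take $\Xi_t=\Theta^0\cup\Theta^1$ at every step.

By (7), each coset is $c$-separated. Since $r\le c/20$, members of different cosets are at distance at least $\min\{r,c-r\}=r$. Padding subtasks are at distance one from all others. So for every $\mathbf b\in\{0,1\}^T$, the libraries $\Theta_t=\Theta^{b_t}$ satisfy Assumption 3.1.

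For these libraries, choose the test task whose $t$-th subtask is $b_t\delta\mathbf 1$, and call its law $P^{\mathbf b}$. Let $\eta=\mathsf h^2(U_0,U_{\delta\mathbf 1})$. All conditional token probabilities are at least $1/8$. Using (7) for the lower bound,
$$
\frac{r^2}2\le\eta\le\sum_y\big(U_0(y\mid x)-U_{\delta\mathbf 1}(y\mid x)\big)^2=\frac{R^2}2\sin^2(\pi\delta)\le5r^2. \tag{8}
$$

**Step 3: Neighbors are hard to distinguish.** Let $\mathbf b$ and $\mathbf b'$ differ only at step $t$. Given the inputs of a training prompt, the token sequences at different steps are independent, and only step $t$ changes its law. By Lemma A.4, the two training sets are within total variation distance
$$
n_\theta e^{-kq/160}\le n_\theta D^{-q/(320\ln q)}\le\tfrac14 .
$$
The last inequality holds for small $\varepsilon_0$ and large $C$, because $q/\ln q=\Omega(\rho/\ln^2\rho)$.

By (8), the two test prompts are within distance $\sqrt{2\ell\eta}\le\sqrt{10}/20<1/4$. The learner's complete observations are thus within distance $1/2$. Since $P^{\mathbf b}\ne P^{\mathbf b'}$, the learner errs with probability at least $1/4$ in one of the two cases. This proves part 1.

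**Step 4: Errors accumulate over steps.** We use Assouad's argument. Draw $\mathbf b$ uniformly, and let $\hat{\mathbf b}$ minimize $\mathsf h(\hat P,P^{\hat{\mathbf b}})$. By Step 3, each coordinate of $\hat{\mathbf b}$ is wrong with probability at least $1/4$. The number $J$ of wrong coordinates therefore has $\mathbb EJ\ge T/4$.

The tokens of our test tasks are independent, and $\eta T\le1$. By the triangle inequality,
$$
4\mathsf h^2(\hat P,P^{\mathbf b})\ge\mathsf h^2(P^{\hat{\mathbf b}},P^{\mathbf b})=1-(1-\eta)^J\ge\eta J/2 .
$$
Hence, for some $\mathbf b$,
$$
\mathbb E\,\mathsf h^2(\hat P,P^{\mathbf b})\ge\frac{r^2T}{64}=\frac{\min\{1,T/\ell\}}{25600}.\qquad\blacksquare
$$

### A.4 Proof of Corollary 3.5

Set
$$
q_0=\frac T{10^8\ln T},\qquad k=\Big\lceil\frac{\ln(2D^T)}{\ln q_0}\Big\rceil,\qquad q=(2D^T)^{1/k}.
$$
For large $T$ we have $T\le k\le T\ln D$, and therefore $q_0/2\le q_0^{1-1/k}\le q\le q_0$. Since $D\ge T^3$, we also have $D\ge9q$ and $kq/40\le D^{2/3}\ln D/40<D$.

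Lemma A.3, with $p=D$ and $d=T$, supplies a matrix $W$ for which $G=\{W\theta/D:\theta\in\mathbb Z_D^T\}$ is $q$-good and has $D^T$ elements. Take
$$
c=1/T,\qquad R=9qc\le1/2,\qquad r=1/(20\sqrt\ell),\qquad\delta=r/R.
$$
Under task $\theta$, the pair $(x,y_T)$ has law $U_{W\theta/D+b\delta\mathbf 1}$.

**With CoT.** For $t<T$, let $\Xi_t$ consist of the $D$ running-sum subtasks. Two of them disagree whenever $W_{x,t}\ne0$. By goodness, this holds for at least a fraction $1/(9q)\ge c$ of the inputs.

Let $\Xi_T$ contain the last-step subtasks for both values of $b$. Under every prefix, (7) gives separation $c$ and margin $r$, as in Step 2 of Appendix A.3. Thus Assumption 3.1 holds with $H=2D$. Here $\rho\le1/480$, so Theorem 3.3 gives a learner using
$$
O(D\ell^2\ln(DT))=O(DT^6\ln^3D)
$$
tasks.

**Without CoT.** This is a one-step problem with $D^T$ subtasks, separation $c$, margin $r$ and $H=2D^T$. It satisfies $n_x\ge480\ln(D^T)/c$, and its value of $\rho$ is at most $T/480$. Theorem 3.3 gives the upper bound $D^{O(T^2)}$.

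For the lower bound, $k\ge T\ln D/\ln T$ and $q\le q_0$ imply
$$
n_xc^2\le481\ln D\le\frac{k}{26000q}.
$$
By Lemma A.4, the training sets for $b=0$ and $b=1$ are within total variation distance $1/4$ unless
$$
n_\theta>\tfrac14e^{kq/160}=D^{\Omega(T^2/\ln^2T)}.
$$
For the test task $\theta=0$, (8) puts the two test prompts within distance $1/4$ as well. The two target laws differ, so with fewer tasks every learner fails with probability at least $1/4$ for one value of $b$. ∎
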